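# Sharp Target Risk Bounds for Optimal Transport Based Domain Alignment, With and Without a Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Koç et al. (2026) bound the target risk of a classifier by its Wasserstein regularized risk under a gradual shift and a probabilistic margin assumption. Their Wasserstein coefficient has order $\kappa(s/d)^2/(1-K\eta)$. Here the shift spans $s$ bands whose masses differ by a factor of at most $\kappa$, the margin spans $2d$ bands and fails with probability $\eta$, and $K$ is the number of classes. We strengthen this theorem and prove matching lower bounds. The factor $1-K\eta$ can be dropped, and for $s\ge 8\max\{d,K\sqrt\kappa\}$ the best coefficient is, up to universal constants,

$$\min\big\{\kappa (s/d)^2,\ (s/d)\sqrt{\kappa K},\ K\sqrt\kappa\big\}.$$

The last term requires no margin. With many classes or a wide margin, we find the best coefficient exactly. For the Euclidean loss, and every other metric with equidistant labels, we also weaken gradual shift to a condition on the law of one scalar displacement per class. For fixed label ratio, the target risk is then within a factor $O(\sqrt\kappa+\kappa/s)$ of the regularized risk, with no margin and no dependence on $K$. This order is optimal, and the guarantee extends to importance weighted and unbalanced alignment.

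## 1. Introduction

Unsupervised domain adaptation (DA) seeks a classifier that is accurate on a target distribution for which no labels are observed. A common approach minimizes the source risk plus an optimal transport (OT) distance between the source and target outputs (Courty et al., 2017). The bounds behind this approach have a third term that depends on target labels (Ben-David et al., 2010; Zhao et al., 2019; Koç et al., 2025). It can stay large when the objective is small, because alignment may match different classes to each other.

Koç et al. (2026) eliminate this term using two assumptions. Gradual shift (GS) spreads each target class over bands at increasing distances from its source class. Probabilistic margin (PM) keeps the other source classes away from the first few bands. Their bound charges the whole shift to these few bands, so it degrades quadratically as the margin shrinks and gives nothing without a margin.

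We show that the remaining bands matter as well. Each competing class can be close to only a few bands, so the alignment cost is at least the error of a one-dimensional quantization problem. This leads to three results.

1. The inequality of Koç et al. (2026) holds under weaker hypotheses, with a coefficient that is never larger and can be smaller by an unbounded factor. Once $s\ge4K-1$, it holds without PM (Theorem 3.1).
2. The new coefficients are optimal, exactly in one parameter range and up to universal constants in another (Theorem 3.2).
3. For standard metric losses, a much weaker form of GS suffices by itself for any number of classes, again with coefficients of optimal order (Theorem 4.1 and Proposition 4.1).

**Notation.** Let $[s]\doteq\{1,\dots,s\}$, $t_+\doteq\max\{t,0\}$ and $K\doteq|\mathcal Y|\ge2$. A classifier $f$ takes values in a separable metric space $(\mathcal Z,\ell)$ that contains the labels, and the metric $\ell$ is the loss. The main case is the simplex $\mathcal Z=\triangle(\mathcal Y)$ with one-hot labels. The source and target distributions $p,q$ give positive mass to every class and have finite risks $\epsilon_p(f),\epsilon_q(f)$. We write $P_y,Q_y$ for the laws of $f(x)$ given the label $y$ under $p,q$, and set $S_y\doteq\operatorname{supp}P_y$. The label ratio is $\rho\doteq\max_y q_{\rm y}(y)/p_{\rm y}(y)\ge1$. The symbols $O$, $\lesssim$ and $\asymp$ hide only universal constants.

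## 2. Background and Related Work

### 2.1. Optimal Transport

The distance $W_{1,\ell}$ between two laws on $\mathcal Z$ is the infimum of $\mathbb E\,\ell(Z,Z')$ over their couplings. We abbreviate $W(f)\doteq W_{1,\ell}(f_\sharp p_{\rm x},f_\sharp q_{\rm x})$. A normalized importance weight $w\ge0$ defines $p^w(x,y)=w(x)p(x,y)$. The Wasserstein regularized risk (WRR) and its weighted version are

$$\mathcal R_\lambda(f)\doteq\epsilon_p(f)+\lambda W(f),\qquad \mathcal L_\lambda(f,w)\doteq\epsilon_{p^w}(f)+\lambda W_{1,\ell}(f_\sharp p^w_{\rm x},f_\sharp q_{\rm x}).$$

### 2.2. Domain Adaptation Upper Bounds

The next two assumptions are those of Koç et al. (2026). We take $a,\varepsilon>0$ and $s\ge2$.

**Assumption 2.1** (Gradual Shift). $\mathrm{GS}(a,b,s,\varepsilon)$ holds if there is a probability vector $r\in[a,b]^s$ such that every class decomposes as $Q_y=\sum_{i=1}^s r_iQ_y^{(i)}$, where independent draws $Z\sim P_y$ and $Z'\sim Q^{(i)}_y$ satisfy $(i-1)\varepsilon\le\ell(Z,Z')\le i\varepsilon$ almost surely.

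**Assumption 2.2** (Probabilistic Margin). $\mathrm{PM}(M,\eta)$ holds if $P_y\{z:\operatorname{dist}(z,S_{y'})\ge M\}\ge1-\eta$ whenever $y\ne y'$.

Their main result (Koç et al., 2026, Theorem 3.1) states that, under both assumptions, if $f$ is surjective, $K\eta<1$ and $M\ge2d\varepsilon$, then

$$\epsilon_q(f)\le\rho\,\epsilon_p(f)+\Lambda\,W(f)=\rho\,\mathcal R_{\Lambda/\rho}(f) \tag{1}$$

holds with $\Lambda$ equal to

$$\Lambda_0\doteq\frac{s(s+1)}{d(d-1)}\cdot\frac{b}{a(1-K\eta)} .$$

We read this statement with an integer $2\le d\le s$, as its proof requires. We know of no later improvement of it.

### 2.3. Related Work

Koç et al. (2025) introduced the entanglement term that (1) avoids, together with an earlier gradual shift condition. Wu et al. (2019) control the target error through connectedness of the inputs and separation of the encoded source classes. Cai et al. (2021) use expansion and a consistency regularizer. Kumar et al. (2020) observe the intermediate domains separately, and Chen et al. (2020) analyze entropy minimization for linear models under log-concavity and a good initialization. These works use other hypotheses or objectives and do not determine the coefficient in (1).

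**Techniques.** We take from Koç et al. (2026, Lemma A.2) the idea of bounding $W(f)$ below by the mean distance to the source support. This quantity also underlies support alignment (Tong et al., 2022). The uncertainty used in Section 4 appears in Dhouib & Maghsudi (2022), whose bounds retain a term depending on target labels. Approximating a law by a few points is the classical quantization problem (Graf & Luschgy, 2000). Our estimates and examples are guided by the fact that two-valued threshold weights are extremal for means with bounded weight ratios (Aronow & Lee, 2013).

## 3. Sharp Bounds for Successful Domain Alignment

Fix $\kappa\ge b/a$. One coefficient below uses the full profile $r$. For $\mu>2$, let

$$\Lambda_1(r,\mu)\doteq\max_{0\le j\le s}\ \frac{\sum_{i\le j}r_i(i-1)+\sum_{i>j}r_i\,i}{\sum_{i\le j}r_i(i-1)+\sum_{i>j}r_i(\mu-i)_+}. \tag{2}$$

The term $i=2$ makes each denominator positive, and $j=s$ shows that $\Lambda_1\ge1$. The other coefficients are values of the function

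$$\Phi_\omega(A,c)\doteq\Big(\frac{s\sqrt\kappa}{1+\sqrt\kappa}+\frac12\Big)\Big(\frac{1+\sqrt c}{A}+\frac{2c\,\omega}{A^2}\Big). \tag{3}$$

**Theorem 3.1.** *Assume $\mathrm{GS}(a,b,s,\varepsilon)$ with $b/a\le\kappa$, and let $N=2K-1$. Then (1) holds with each of the following coefficients.*

*(i) If $\mathrm{PM}(M,\eta)$ holds with $\eta<1$ and $\mu\doteq M/\varepsilon>2$, one can take $\Lambda_1(r,\mu)$. If $\mu\ge2d$ for an integer $2\le d\le s$, then $\Lambda_1\le\frac ba\frac{s(s+1)}{d(d-1)}$. If $\mu\ge2s$, then $\Lambda_1=1$.*

*(ii) If $\mathrm{PM}(M,\eta)$ holds with $\eta<1$ and $M\ge2d\varepsilon$ for an integer $2\le d\le s$, one can take*

$$\Lambda_2\doteq\Phi_2(d-1,\kappa N)=O\Big(\frac sd\sqrt{\kappa K}+\frac{\kappa Ks}{d^2}\Big).$$

*(iii) If $s>2N$, one can take $\Lambda_3\doteq\Phi_2(s/N-2,\kappa)$, with no margin assumption. For $s\ge8K$,*

$$\Lambda_3=O\big(K\sqrt\kappa+\kappa K^2/s\big),$$

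*and $\Lambda_3\to(2K-1)\sqrt\kappa$ as $s\to\infty$.*

*Proof Sketch.* For (i), we split a coupling according to whether the two labels agree. Mass matched within its class adds no more risk than it pays in transport. Mismatched mass in band $i$ adds at most $i\varepsilon$ and pays at least $(M-i\varepsilon)_+$. For (ii) and (iii), GS forces each source class to have diameter at most $2\varepsilon$. Hence at most $N(u+2)$ bands of a target class come within $u\varepsilon$ of the source support, and this count bounds the transport cost from below. Appendix A gives the full proof. □

Part (i) already implies the theorem of Koç et al. (2026), without surjectivity and with $\eta<1$ in place of $\eta<1/K$. When the margin is twice the length of the shift, the dependence on $b/a$ disappears.

**Optimality.** For an integer $d\ge0$, let $\Lambda^\star(K,\kappa,s,d)$ be the smallest coefficient for which (1) holds on all $K$-class instances with a metric loss that satisfy $\mathrm{GS}(a,b,s,\varepsilon)$ with $b/a\le\kappa$ and $\mathrm{PM}(2d\varepsilon,\eta)$ with $\eta<1$. The case $d=0$ imposes no margin.

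**Theorem 3.2.** *The following hold. All lower bounds use instances on $\triangle(\mathcal Y)$ with surjective $f$, $\eta=0$, $\rho=1$ and $\epsilon_p(f)=0$.*

*(i) For every positive probability vector $r$, every $\mu>2$ and every $K\ge2(s-\lfloor\mu\rfloor)_++2$, some instance with profile $r$ and margin $\mu\varepsilon$ satisfies $\epsilon_q(f)=\Lambda_1(r,\mu)W(f)>0$.*

*(ii) If $s\ge8\max\{K,d\}$ and $V\doteq d^2+s^2/K$, then*

$$\Lambda^\star\asymp\min\Big\{\frac{\kappa s^2}{V},\ s\sqrt{\frac{\kappa K}{V}}\Big\}+\frac{\kappa Ks}{V}. \tag{4}$$

*If also $s\ge K\sqrt\kappa$, then, with $s/0=\infty$,*

$$\Lambda^\star\asymp\min\Big\{\kappa\frac{s^2}{d^2},\ \frac sd\sqrt{\kappa K},\ K\sqrt\kappa\Big\}. \tag{5}$$

*(iii) If $K$ is a power of two, then $\Lambda^\star(K,1,s,0)\to2K-1$ as $s\to\infty$.*

*Proof Sketch.* We identify the labels with a finite group carrying an invariant metric, so that all classes see their competitors at the same distances. The heavy bands are placed near these distances. By symmetry, sending every band to a nearby label preserves the marginals. Appendix B gives the full proof. □

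In the range of (5), the earlier order $\kappa(s/d)^2$ is therefore correct only when $K\gtrsim\kappa(s/d)^2$. Moreover, a margin with $d\le s/\sqrt K$ improves the worst case by at most a constant factor over having no margin.

## 4. Weighted Alignment Under a Weaker Assumption

GS constrains almost every source–target pair of the same class, and it confines each source class to a set of diameter $2\varepsilon$. We now keep only a condition on the distribution of displacements, under a coupling of our choice.

Call a law on $[0,\infty)$ *$(\kappa,s)$-flat* if, for some $\varepsilon\ge0$, it equals $\sum_{i=1}^sr_i\nu_i$, where $\nu_i$ is a law on $[(i-1)\varepsilon,i\varepsilon]$ and $\max_i r_i\le\kappa\min_i r_i$.

**Assumption 4.1** (Gradual Shift in Law). $\mathrm{GSL}(\kappa,s)$ holds if, for each $y$, some coupling $(Z,Z')$ of $P_y$ and $Q_y$ makes the law of $\ell(Z,Z')$ a mixture of $(\kappa,s)$-flat laws.

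The independent coupling shows that $\mathrm{GS}(a,b,s,\varepsilon)$ implies $\mathrm{GSL}(b/a,s)$. Under GSL, the scale $\varepsilon$ may vary across classes and mixture components. The source classes may overlap, and any fraction of the data may stay unshifted.

**Analysis.** We use the labels themselves as quantization points. Define the target uncertainty and the number of distinct label distances by

$$\mathcal U(f)\doteq\mathbb E_{x\sim q_{\rm x}}\min_{y}\ell(f(x),y),\qquad k\doteq\max_y\big|\{\ell(y,y'):y'\ne y\}\big| .$$

Every permutation invariant metric has $k=1$, whatever the number of classes. This covers the Euclidean, total variation and Hellinger distances.

**Theorem 4.1.** *Assume $\mathrm{GSL}(\kappa,s)$ with $s>2k+1$, and let $\Lambda_4\doteq\Phi_1\big(\frac{s}{2k+1}-1,\kappa\big)$. Then for every normalized weight $w$,*

$$\epsilon_q(f)\le(1+\Lambda_4)\rho\,\epsilon_p(f)+\Lambda_4\,\mathcal U(f)\le(1+\Lambda_4)\rho\,\epsilon_p(f)+\Lambda_4\,\mathcal L_1(f,w). \tag{6}$$

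*In particular, $\epsilon_q(f)\le(1+2\Lambda_4)\rho\,\mathcal R_1(f)$. For $k=1$ and $s\ge4$ we have $\Lambda_4=O(\sqrt\kappa+\kappa/s)$, and $\Lambda_4\to3\sqrt\kappa$ as $s\to\infty$.*

The source risk has a larger coefficient in (6) than in (1). Under GSL, this cannot be avoided.

**Proposition 4.1.** *Suppose that $\epsilon_q(f)\le C_1\rho\,\epsilon_p(f)+C_2W(f)$ for all binary instances with Euclidean loss that satisfy $\mathrm{GSL}(\kappa,s)$. Then both $C_1$ and $C_2$ are at least $\max\{\sqrt\kappa/3,\ \kappa/s\}$. For $s=3$, no finite coefficients exist.*

**Connection to Unbalanced OT.** The method of Koç et al. (2026, Eq. (14)) fixes $\lambda=1$, relaxes both marginal constraints, and adds the unweighted source risk. Its population objective is $\epsilon_p(f)+\mathcal J(f)$, where

$$\mathcal J(f)\doteq\inf_\gamma\int[\ell(z,y)+\ell(z,z')]\,{\rm d}\gamma+\tau_1\mathrm{KL}(\gamma_1\Vert f_\sharp p)+\tau_2\mathrm{KL}(\gamma_2\Vert f_\sharp q_{\rm x}).$$

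Here $\gamma$ is a nonnegative measure with marginals $\gamma_1$ on $(z,y)$ and $\gamma_2$ on $z'$, $f_\sharp p$ is the source law of $(f(x),y)$, and KL is the generalized Kullback–Leibler divergence. Restricting $\gamma$ to probability measures only increases $\mathcal J$. For metric losses, this objective controls the target risk.

**Corollary 4.1.** *In the setting of Theorem 4.1, let $\ell\le D$. For all $\tau_1\ge0$ and $\tau_2>0$,*

$$\epsilon_q(f)\le(1+\Lambda_4)\rho\,\epsilon_p(f)+\Lambda_4(1+D/\tau_2)\,\mathcal J(f).$$

**Removing the Label Ratio.** The weighted bound of Koç et al. (2026, Corollary 4.1) imposes GS and PM on $p^w$ and involves the label ratio of $p^w$, which can diverge as $w$ is optimized. When a margin is available, we can remove these dependencies at the cost of a factor $D/M$.

**Corollary 4.2.** *In the setting of Theorem 3.1(ii), let $\ell\le D$. Put $\bar\Lambda\doteq\min\{\kappa\frac{s(s+1)}{d(d-1)},\Lambda_2,\Lambda_3\}$, omitting $\Lambda_3$ if $s\le2N$. Then*

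$$\epsilon_q(f)\le\inf_w\mathcal L_\lambda(f,w)\qquad\text{for }\ \lambda=1+(1+\bar\Lambda)D/M .$$

## 5. Examples

**Size of the Coefficients.** Take $K=10$, $s=1000$, $d=50$, $\kappa=b/a=4$ and $\eta=0.05$. Then $\Lambda_0>3268$, whereas $\Lambda_3<44$ without using the margin. For the Euclidean loss, $\Lambda_4<6.1$. At $\eta=0.1$ the earlier theorem no longer applies, and our coefficients are unchanged.

**A Condition on the Data Alone.** GSL can hold for an entire model class at once. Suppose a target input of class $y$ has the form $x+\tau v$. Here $x$ follows the source conditional, the random direction $v$ may depend on $x$, and $\tau$ is independent of $(x,v)$ with a nonincreasing density on $(0,\infty)$. Assume the inputs have finite first moments, and let $\mathcal Z=\mathbb R^K$ with the Euclidean loss.

For an affine score $f(x)=Bx+c$, the displacement is $\tau\|Bv\|$. A nonincreasing density is a mixture of uniform densities on intervals $[0,R]$ (Khinchine's representation). Such uniform laws, and the point mass at zero, are $(1,s)$-flat for every $s$. Letting $s\to\infty$ in (6) gives

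$$\epsilon_q(f)\le4\rho\,\epsilon_p(f)+3\inf_w\mathcal L_1(f,w)\qquad\text{for every affine }f .$$

The bound thus holds at every iterate of any optimizer over this class. By contrast, GS fails for every nonconstant affine $f$ when the source classes are nondegenerate Gaussians, because their output supports are unbounded.

## 6. Conclusion

We determined the best coefficient in the WRR bound exactly for many classes or wide margins, and up to constants whenever $s\ge8\max\{K,d\}$. With enough bands, no margin is needed. For standard metric losses, four bands and a condition on displacement laws suffice.

Some limits remain. In the leftover range, where $\max\{K,d\}$ is comparable to $s$, we do not claim matching bounds. The lower bounds of Theorem 3.2 use constructed metrics, as the setting of (1) permits, so a particular loss may allow a smaller coefficient. Finally, all our statements concern population risks.

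## Impact Statement

This work is theoretical. Like GS, the GSL assumption concerns target class-conditionals and cannot be verified from unlabeled target data alone. The bounds should not be treated as certificates unless knowledge of the shift supports the assumption.

# Appendix

## A. Proofs of the Upper Bounds

We establish three lemmas and then derive the theorems and corollaries. Write $S\doteq\bigcup_yS_y$ and $S_y^{(i)}\doteq\operatorname{supp}Q_y^{(i)}$. Since $\mathcal Z$ is separable, every support has full measure.

**Lemma A.1.** *Under GS, $(i-1)\varepsilon\le\ell(z,z')\le i\varepsilon$ for all $z\in S_y$ and $z'\in S^{(i)}_y$, and $\operatorname{diam}S_y\le2\varepsilon$. If also $\mathrm{PM}(M,\eta)$ holds with $\eta<1$, then $\operatorname{dist}(S_y^{(i)},S_{y'})\ge(M-i\varepsilon)_+$ for $y'\ne y$.*

*Proof.* If a pair of support points violated the band constraint, so would all pairs in a product of small balls around them. That product has positive probability, contradicting GS. All of $S_y$ is within $\varepsilon$ of any point of $S_y^{(1)}$, which gives the diameter bound.

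Since $\eta<1$, some $z\in S_y$ has $\operatorname{dist}(z,S_{y'})\ge M$. Every point of $S^{(i)}_y$ is within $i\varepsilon$ of this $z$, and the last claim follows from the triangle inequality. □

The next lemma is the quantization estimate that produces the square root of $\kappa$.

**Lemma A.2.** *Let $r$ be a probability vector on $[s]$ with $\max r_i\le\kappa\min r_i$. Let $N\ge1$, $\omega>0$ and $\xi_1,\dots,\xi_s\ge0$ satisfy*

$$|\{i:\xi_i\le u\}|\le N(u+\omega)\quad\text{for all }u\ge0,$$

*and put $\theta\doteq\sum_ir_i\xi_i$.*

*(a) If $s>N\omega$, then $\sum_ir_i\,i\le\Phi_\omega(s/N-\omega,\kappa)\,\theta$.*

*(b) If $\xi_i\ge i-1$ for all $i\le d$, where $2\le d\le s$, then $\sum_ir_i\,i\le\Phi_\omega(d-1,\kappa N)\,\theta$.*

*Proof.* Since $\theta$ is the mean, $\sum r_i(\xi_i-\theta)_+=\sum r_i(\theta-\xi_i)_+$. Bounding the weights on both sides gives

$$\sum_i(\xi_i-\theta)_+\le\kappa\sum_i(\theta-\xi_i)_+=\kappa\int_0^\theta|\{i:\xi_i\le u\}|\,{\rm d}u\le\frac{\kappa N}2\,\theta(\theta+2\omega).$$

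In case (a), the left side is at least

$$\int_\theta^\infty\big(s-N(u+\omega)\big)_+{\rm d}u=\frac N2\,(s/N-\omega-\theta)_+^2 .$$

In case (b), it is at least

$$\sum_{j=1}^{d-1}(j-\theta)_+\ge\int_0^{d-1}(t-\theta)_+\,{\rm d}t=\frac12(d-1-\theta)_+^2 .$$

Thus $(A-\theta)_+^2\le c\,\theta(\theta+2\omega)$, with $(A,c)=(s/N-\omega,\kappa)$ or $(d-1,\kappa N)$ respectively. In both cases $A>0$ and $c\ge1$, so $\theta>0$.

Set $z=A/\theta$ and $\beta=2c\omega/A$. The inequality becomes $(z-1)_+^2\le c+\beta z$. If $z>1+\sqrt c+\beta$, then

$$(z-1)(z-1-\beta)>(\sqrt c+\beta)\sqrt c\ge c+\beta,$$

which rearranges to $(z-1)^2>c+\beta z$, a contradiction. Therefore

$$\frac1\theta\le\frac{1+\sqrt c}{A}+\frac{2c\omega}{A^2}. \tag{7}$$

Now let $\psi$ be the density on $[0,s]$ that equals $r_i$ on $(i-1,i)$. Its mean is $m=\sum r_i\,i-\frac12$. The identity $\int(m-t)_+\psi=\int(t-m)_+\psi$ implies $m^2\le\kappa(s-m)^2$. Hence

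$$\sum_ir_i\,i\le\frac{s\sqrt\kappa}{1+\sqrt\kappa}+\frac12 .$$

Multiplying this by (7) proves both claims. □

We apply the estimate to the mean distance from the target outputs to the source support, $H\doteq\mathbb E_{x\sim q_{\rm x}}\operatorname{dist}(f(x),S)$.

**Lemma A.3.** *The inequality $\varepsilon\sum_ir_i\,i\le\Lambda H$ holds with $\Lambda=\kappa\frac{s(s+1)}{d(d-1)}$ and with $\Lambda=\Lambda_2$ under the hypotheses of Theorem 3.1(ii). It holds with $\Lambda=\Lambda_3$ under those of Theorem 3.1(iii). Moreover, $H\le W_{1,\ell}(f_\sharp p_{\rm x}^w,f_\sharp q_{\rm x})$ for every normalized $w$.*

*Proof.* Fix $y$ and $z_y\in S_y$, and let $\xi_i=\operatorname{dist}(S^{(i)}_y,S)/\varepsilon$. If $\xi_i\le u$, then $\operatorname{dist}(S_y^{(i)},S_{y'})\le u\varepsilon$ for some $y'$. We count the possible indices $i$ for each $y'$.

For $y'=y$, Lemma A.1 forces $i-1\le u$, which allows at most $u+1$ indices.

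For $y'\ne y$, consider the map $z\mapsto\ell(z_y,z)/\varepsilon$, which is $1/\varepsilon$-Lipschitz. By Lemma A.1, it sends $S_y^{(i)}$ into $[i-1,i]$ and $S_{y'}$ into a closed interval $J$ of length 2. So $[i-1,i]$ must meet the closed $u$-neighborhood of $J$. This neighborhood has length $2u+2$ and meets at most $2u+4$ of the intervals $[i-1,i]$.

In total,

$$|\{i:\xi_i\le u\}|\le u+1+(K-1)(2u+4)\le(2K-1)(u+2).$$

Under the margin hypothesis, Lemma A.1 also gives $\xi_i\ge\min\{i-1,2d-i\}=i-1$ for $i\le d$.

Lemma A.2 with $\omega=2$ now yields $\sum r_i\,i\le\Lambda\sum r_i\xi_i$ for $\Lambda_2$ and $\Lambda_3$. For the remaining coefficient, use $\sum r_i\,i\le b\,s(s+1)/2$ and $\sum r_i\xi_i\ge a\,d(d-1)/2$. Since $\varepsilon\sum r_i\xi_i\le\mathbb E_{Z'\sim Q_y}\operatorname{dist}(Z',S)$, averaging over $y\sim q_{\rm y}$ proves the first two claims.

Finally, in any coupling $(Z,Z')$ of $f_\sharp p^w_{\rm x}$ and $f_\sharp q_{\rm x}$ we have $Z\in S$ almost surely. Hence $\ell(Z,Z')\ge\operatorname{dist}(Z',S)$. □

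**Proof of Theorem 3.1.** Let $m_y\doteq\inf_{z\in S_y}\ell(z,y)$. By Lemma A.1,

$$\ell(z',y)\le m_y+i\varepsilon\quad\text{for }z'\in S_y^{(i)}. \tag{8}$$

For $Y\sim p_{\rm y}$ and $Y'\sim q_{\rm y}$, we have $\mathbb E\,m_{Y'}\le\rho\,\mathbb E\,m_Y$ and $\mathbb E\,m_Y\le\epsilon_p(f)$.

*Parts (ii) and (iii).* Averaging (8) gives $\epsilon_q(f)\le\rho\,\epsilon_p(f)+\varepsilon\sum r_i\,i$. Lemma A.3 with $w\equiv1$ then gives (1). The stated orders follow from (3), using $d-1\ge d/2$ and, for $s\ge8K$, $s/N-2\ge s/(2N)$. The limit is immediate from (3).

*Part (i).* Take any coupling $(Z,Z')$ of $f_\sharp p_{\rm x}$ and $f_\sharp q_{\rm x}$. Draw a source label $Y$ from its conditional law given $Z$. Draw a target label and band $(Y',I)$ from their conditional law given $Z'$. Then $I\sim r$, and almost surely $Z\in S_Y$ and $Z'\in S^{(I)}_{Y'}$. Define

$$G\doteq\begin{cases}\ell(Z,Z')&\text{if }Y=Y',\\ I\varepsilon&\text{if }Y\ne Y'.\end{cases}$$

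Almost surely,

$$\ell(Z',Y')\le m_{Y'}+\big(\ell(Z,Y)-m_Y\big)+G .$$

For $Y=Y'$ this is the triangle inequality. Otherwise it follows from (8), since the bracket is nonnegative. Taking expectations,

$$\epsilon_q(f)\le\epsilon_p(f)+(\rho-1)\mathbb E\,m_Y+\mathbb E\,G\le\rho\,\epsilon_p(f)+\mathbb E\,G .$$

Put $\alpha_i=(1-\Lambda_1)(i-1)$ and $\beta_i=i-\Lambda_1(\mu-i)_+$. Lemma A.1 and $\Lambda_1\ge1$ imply

$$G-\Lambda_1\ell(Z,Z')\le\varepsilon\max\{\alpha_I,\beta_I\}.$$

The sequence $\alpha$ is nonincreasing and $\beta$ is increasing. So for some $0\le j\le s$, the maximum is $\alpha_i$ when $i\le j$ and $\beta_i$ when $i>j$. By (2),

$$\sum_{i\le j}r_i\alpha_i+\sum_{i>j}r_i\beta_i\le0 .$$

Thus $\mathbb E\,G\le\Lambda_1\mathbb E\,\ell(Z,Z')$, and taking the infimum over couplings proves (1).

If $\mu\ge2d$, every numerator in (2) is at most $b\,s(s+1)/2$. Every denominator is at least $a\,d(d-1)/2$, because $\mu-i\ge i-1$ for $i\le d$. If $\mu\ge2s$, then $\mu-i\ge i$ for all $i$, so no ratio exceeds 1. □

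**Proof of Theorem 4.1.** Let $g(z)\doteq\min_{y'}\ell(z,y')$. Fix a class $y$, and put $C_y\doteq\{\ell(y,y'):y'\in\mathcal Y\}$. This set consists of 0 and at most $k$ other points. Let $\varphi(t)\doteq\operatorname{dist}(t,C_y)$.

Consider a $(\kappa,s)$-flat law $\nu$ of scale $\varepsilon>0$, and set $\xi_i=\operatorname{dist}([i-1,i],C_y/\varepsilon)$. At most $u+1$ of the intervals $[i-1,i]$ come within $u$ of zero. At most $2u+2$ come within $u$ of any other given point. Hence $|\{i:\xi_i\le u\}|\le(2k+1)(u+1)$, and Lemma A.2(a) with $\omega=1$ gives

$$\int t\,{\rm d}\nu\le\varepsilon\sum_ir_i\,i\le\Lambda_4\,\varepsilon\sum_ir_i\xi_i\le\Lambda_4\int\varphi\,{\rm d}\nu .$$

The inequality between the outer terms is trivial for scale zero. It is linear in $\nu$, so it extends to mixtures. For the coupling in GSL and $T\doteq\ell(Z,Z')$, we obtain $\mathbb E\,T\le\Lambda_4\mathbb E\,\varphi(T)$.

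For every $y'$, the triangle inequality gives

$$|T-\ell(y,y')|\le\ell(Z,y)+\ell(Z',y').$$

Minimizing over $y'$ yields $\varphi(T)\le\ell(Z,y)+g(Z')$. Consequently,

$$\mathbb E\,\ell(Z',y)\le\mathbb E\,\ell(Z,y)+\mathbb E\,T\le(1+\Lambda_4)\,\mathbb E\,\ell(Z,y)+\Lambda_4\,\mathbb E\,g(Z').$$

Averaging over $y\sim q_{\rm y}$ and using $q_{\rm y}\le\rho\,p_{\rm y}$ proves the first inequality of (6).

For the second, note that for all $z,y,z'$,

$$g(z')\le\ell(z,y)+\ell(z,z'). \tag{9}$$

Integrating (9) against couplings of $f_\sharp p^w$ and $f_\sharp q_{\rm x}$ gives $\mathcal U(f)\le\mathcal L_1(f,w)$. The bound in terms of $\mathcal R_1$ follows from $w\equiv1$ and $\rho\ge1$. For $k=1$ and $s\ge4$ we have $s/3-1\ge s/12$, so the order and the limit of $\Lambda_4$ follow from (3). □

**Proof of Corollary 4.1.** Take $\gamma$ with finite objective, and let $h$ be the density of $\gamma_2$ with respect to $f_\sharp q_{\rm x}$. By (9) and nonnegativity of the first penalty, the objective is at least

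$$\mathbb E_{f_\sharp q_{\rm x}}\big[g\,h+\tau_2(h\log h-h+1)\big]\ge\mathbb E_{f_\sharp q_{\rm x}}\big[\tau_2(1-e^{-g/\tau_2})\big]\ge\frac{\mathcal U(f)}{1+D/\tau_2}.$$

The first step minimizes pointwise over $h\ge0$. The second uses $1-e^{-u}\ge u/(1+u)$ and $g\le D$. Substituting into (6) completes the proof. □

**Proof of Corollary 4.2.** Fix $w$ and a coupling of $f_\sharp p^w_{\rm x}$ and $f_\sharp q_{\rm x}$, with cost $C=\mathbb E\,\ell(Z,Z')$. Attach $Y,Y',I$ as in the proof of Theorem 3.1, now with $(Z,Y)\sim f_\sharp p^w$. Since $p^w\ll p$, we still have $Z\in S_Y$ almost surely.

On the event $Y\ne Y'$, Lemma A.1 gives $M\le\ell(Z,Z')+I\varepsilon$. By Lemma A.3,

$$M\Pr(Y\ne Y')\le C+\varepsilon\sum_ir_i\,i\le(1+\bar\Lambda)C .$$

The triangle inequality now gives

$$\epsilon_q(f)\le\epsilon_{p^w}(f)+C+D\Pr(Y\ne Y')\le\epsilon_{p^w}(f)+\lambda C .$$

Take the infimum over couplings and weights. □

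## B. Proofs of the Lower Bounds

All instances for Theorem 3.2 come from one construction.

**Lemma B.1.** *Identify $\mathcal Y$ with an abelian group of order $K$, and let $L(y-y')$ be a metric on it. Let $r$ be a positive probability vector. Choose $t_i\in[i-1,i]$ and $u_i\in\mathcal Y$ for $i\in[s]$, and put $c_i\doteq|t_i-L(u_i)|$. Then there are a metric loss on $\triangle(\mathcal Y)$ and an instance with surjective $f$ and uniform labels in both domains, such that GS holds with profile $r$ and $\varepsilon=1$, $\mathrm{PM}(\min_{u\ne0}L(u),0)$ holds, and*

$$\epsilon_p(f)=0,\qquad\epsilon_q(f)=\sum_ir_it_i,\qquad W(f)\le\sum_ir_ic_i .$$

*Proof.* Join each pair of labels $y,y'$ by an edge of length $L(y-y')$. For each $y$ and $i$, add a vertex $z_{y,i}$ with an edge of length $t_i$ to $y$ and an edge of length $c_i$ to $y+u_i$.

Consider shortest path distances in this graph. Since $t_i+c_i\ge L(u_i)$, the distances between labels are unchanged. The distance from $z_{y,i}$ to $y$ is $\min\{t_i,c_i+L(u_i)\}=t_i$. Identifying vertices at distance zero gives a finite metric space $(F,\ell_F)$ in which the labels are distinct.

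Place $F$ injectively in $\triangle(\mathcal Y)$, with each label at its one-hot vector. Choose $C>0$ such that $C\|v-v'\|_2\ge\ell_F(v,v')$ on $F$, and define

$$\ell(z,z')\doteq\min\Big\{C\|z-z'\|_2,\ \min_{v,v'\in F}\big(C\|z-v\|_2+\ell_F(v,v')+C\|v'-z'\|_2\big)\Big\}.$$

This is the shortest path distance when both straight moves and jumps within $F$ are allowed. Indeed, the part of a path between its first and last visits to $F$ can be replaced by one jump at no extra cost. So $\ell$ satisfies the triangle inequality and extends $\ell_F$. It is also symmetric and vanishes only when $z=z'$.

Take $\mathcal X=\triangle(\mathcal Y)$, $f=\mathrm{id}$, $P_y=\delta_y$ and $Q_y^{(i)}=\delta_{z_{y,i}}$, with uniform labels. The assumptions and the two risks follow directly. For each $i$, the map $y\mapsto y+u_i$ permutes the labels. Sending the mass of $(y,i)$ to $y+u_i$ is therefore a valid coupling, with cost at most $\sum r_ic_i$. □

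**Proof of Theorem 3.2.** On $\mathbb Z_K$, let $|u|$ denote the cyclic distance from $u$ to zero.

*Part (i).* Use $\mathbb Z_K$ with $L(0)=0$ and $L(u)=\max\{\mu,\lfloor\mu\rfloor-1+|u|\}$ for $u\ne0$. This defines the maximum of two metrics, and its nonzero values are at least $\mu$. Let $j$ attain the maximum in (2).

For $i\le j$, set $t_i=i-1$ and $u_i=0$, so that $c_i=i-1$. For $i>j$, set $t_i=i$ and $u_i=1+(i-\lfloor\mu\rfloor)_+$. The assumption on $K$ gives $u_i\le K/2$. Hence $L(u_i)=\max\{\mu,i\}$ and $c_i=(\mu-i)_+$.

By Lemma B.1, $\epsilon_q(f)$ equals the numerator in (2), which is positive, and $W(f)$ is at most the denominator. So $\epsilon_q(f)\ge\Lambda_1W(f)$, and Theorem 3.1(i) gives equality.

*Part (ii), upper bound.* If $d^2\ge s^2/K$, then $d\ge2$ and $V\le2d^2$. Theorem 3.1 gives

$$\Lambda_1\lesssim\frac{\kappa s^2}{V},\qquad\Lambda_2\lesssim s\sqrt{\frac{\kappa K}V}+\frac{\kappa Ks}{V},$$

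so $\min\{\Lambda_1,\Lambda_2\}$ is at most a constant times the right side of (4). If $d^2<s^2/K$, then $V\asymp s^2/K$. The right side of (4) then has order $K\sqrt\kappa+\kappa K^2/s$, and we use $\Lambda_3$.

*Part (ii), lower bound.* Put $h=\lceil s/\lfloor K/2\rfloor\rceil$, so that $h\le s$ and $2s/K\le h\le6s/K$. Use $\mathbb Z_K$ with $L(0)=0$ and $L(u)=\max\{2d,h|u|\}$ for $u\ne0$. Set $t_i=i$ for all $i$.

Let $m=\lfloor s/h\rfloor$. Then $hm\ge s/2$ and $K/12\le m\le\lfloor K/2\rfloor$. Fix $n\in[h]$. For each integer $u\in[m/2,m]$, call the indices in the block $\{hu-n+1,\dots,hu\}$ *heavy*, and give them $u_i=u$. The blocks are disjoint subsets of $[s]$, and their number lies between $K/24$ and $K$.

Since $hu\ge s/4\ge2d$, we have $L(u)=hu$, and so $c_i\le n-1$ for heavy indices. The mean index in each block is at least $hu/2\ge s/8$. Hence

$$\sum_{i\text{ heavy}}t_i\ge\frac{Kns}{192},\qquad\sum_{i\text{ heavy}}c_i\le Kn(n-1).$$

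For any other index with $i\le2d$, set $u_i=0$, so that $c_i\le2d$. For any other index with $i>2d$, set $u_i=\lceil i/h\rceil\le\lfloor K/2\rfloor$, so that $c_i<h$. These costs sum to at most $4d^2+sh\le6V$.

Take $r_i$ proportional to $\kappa$ on heavy indices and to 1 elsewhere. Lemma B.1 gives

$$\Lambda^\star\ge\frac{\kappa Kns}{192\,\big(6V+\kappa Kn(n-1)\big)} .$$

The choice $n=1$ yields $\Lambda^\star\gtrsim\kappa Ks/V$. Next let $z=\sqrt{V/(\kappa K)}$ and $n=\min\{h,\lceil z\rceil\}$. Then $n(n-1)\le2z^2$ and $n\ge\min\{2s/K,z\}$, which yields

$$\Lambda^\star\gtrsim\min\big\{\kappa s^2/V,\ s\sqrt{\kappa K/V}\big\}.$$

The two lower bounds together prove (4).

To obtain (5), let $v=s^2/V$. Then $v\asymp\min\{s^2/d^2,K\}$ and $v\le K$. If $s\ge K\sqrt\kappa$, the last term of (4) satisfies

$$\kappa Kv/s\le\sqrt\kappa\,v\le\min\{\kappa v,\sqrt{\kappa Kv}\}.$$

So $\Lambda^\star\asymp\min\{\kappa v,\sqrt{\kappa Kv}\}$, which is (5) because $K\sqrt\kappa\le\kappa K$.

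*Part (iii).* Let $K=2^j$ and $N=2K-1$. On $\mathbb Z_2^j$, use the weighted Hamming length $L(u)=\frac{2s}N\sum_{l=0}^{j-1}2^lu^{(l)}$, where $u^{(l)}\in\{0,1\}$ are the coordinates of $u$. Take $r_i=1/s$ and $t_i=i$, and choose $u_i$ to minimize $c_i$. As $s\to\infty$,

$$\frac1s\sum_ir_it_i\to\frac12,\qquad\frac1s\sum_ir_ic_i\to\int_0^1\operatorname{dist}\Big(t,\Big\{0,\frac2N,\dots,\frac{N-1}N\Big\}\Big){\rm d}t=\frac1{2N}.$$

Thus $\liminf\Lambda^\star\ge N$. Theorem 3.1(iii) gives $\limsup\Lambda^\star\le N$. □

**Proof of Proposition 4.1.** The inequality and GSL are invariant under rescaling the loss. We may therefore identify the binary simplex with $[0,s]$, with the labels at $0$ and $s$. All instances below have uniform labels and $f=\mathrm{id}$.

For $n\in[s]$, let $\nu=\sum_ir_i\delta_i$, with $r_i$ proportional to $\kappa$ for $i>s-n$ and to 1 otherwise. This law is $(\kappa,s)$-flat, its mean is at least $s/2$, and

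$$\Delta\doteq\int(s-t)\,{\rm d}\nu\le\frac{s^2+\kappa n(n-1)}{2\kappa n}.$$

The choice $n=1$ gives $s/(2\Delta)\ge\kappa/s$. The choice $n=\lceil s/\sqrt\kappa\rceil$ has $\kappa n(n-1)\le2s^2$ and gives $s/(2\Delta)\ge\sqrt\kappa/3$. It remains to show that $C_1,C_2\ge s/(2\Delta)$.

First take $P_0=\delta_0$, $P_s=\delta_s$ and $Q_0=\nu$, and let $Q_s$ be the reflection of $\nu$ under $t\mapsto s-t$. Both displacement laws equal $\nu$. We have $\epsilon_p(f)=0$ and $\epsilon_q(f)\ge s/2$. Sending each target class to the opposite label shows that $W(f)\le\Delta$. Hence $C_2\ge s/(2\Delta)$.

Next take $P_0=Q_s=\delta_0$ and $P_s=Q_0=\nu$. Again both displacement laws equal $\nu$. Now $W(f)=0$, $\epsilon_p(f)=\Delta/2$ and $\epsilon_q(f)\ge s/2$. Hence $C_1\ge s/\Delta$.

Finally, for $s=3$, rescale the simplex to $[0,2]$. Take $P_0=\delta_0$, $P_2=\delta_2$, $Q_0=\frac13\delta_0+\frac23\delta_2$ and $Q_2=\frac23\delta_0+\frac13\delta_2$. Each displacement law is $\frac13(\delta_0+\delta_2+\delta_2)$, which is $(1,3)$-flat with $\varepsilon=1$. Here $\epsilon_p(f)=W(f)=0$, while $\epsilon_q(f)=4/3$. □
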